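\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How Stable is Bargained Routing?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who split their traffic over a shared network can improve on the Nash equilibrium by signing a joint agreement. Such an agreement is usually tested against each user separately. We ask whether some agreement also survives every \emph{walkout}, in which a group leaves, routes its traffic jointly, and plays an equilibrium against the remaining users. For acyclic networks whose users share a source, a destination and the latency functions, we determine the topologies on which a stable agreement always exists. With affine latencies, they are exactly the series-parallel networks. There we express the equilibria through a weighted sum of Cournot markets, and obtain an explicit stable routing that is system optimal and needs neither lotteries nor side payments. With general convex latencies, they are exactly the series compositions of single links and pairs of disjoint paths. In particular, stability can be impossible for three users on three parallel links with queueing and propagation delays, even with side payments. With more users on three links, no constant-factor relaxation of the coalitions' cost constraints can be guaranteed.
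\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
Network users are often organizations that can sign contracts about their routing. Blocq and Orda~\cite{BO} model this as a bargaining problem whose disagreement point is the Nash equilibrium of the routing game. For parallel links whose latency is a common function of the residual capacity, they show that the optimal flow can be divided so that no user pays more than at the equilibrium. No money changes hands: a user is compensated by a larger share of the faster links.

This gives each user a reason to sign if the only alternative is a complete breakdown. However, users who can sign with everybody can also sign with a few others. Their traffic then acts as a single large user, and the rest of the network responds selfishly. We call this a \emph{walkout}. The conclusion of~\cite{BO} points to partial coalitions as a topic for further study, and they do matter: three users on two affine links may walk out of the Nash Bargaining Scheme (Example~\ref{ex:nbs}).

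We therefore ask a question that precedes the choice of a bargaining scheme. \emph{On which networks is there always some agreement from which no group wants to walk out?}

\subsection{Previous Work}
Our stability notion is the $\gamma$-core of Chander and Tulkens~\cite{CT}. The closest routing study is~\cite{BO2}. For additive costs on parallel links, it proves that the proportional division of the optimum is stable when a deviating coalition expects the outsiders to act \emph{maliciously}. A coalition does at least as well against selfish outsiders, so our requirement is more demanding. Selfish outsiders are treated in~\cite[Theorem~3.2]{BO2}, but only for bottleneck costs. We know of no earlier treatment for additive costs.

In economics, the $\gamma$-core is known to be nonempty for classes of Cournot~\cite{Lardon} and aggregative~\cite{Stam} games with transferable utility. We use Lardon's \emph{Nash pro rata} rule~\cite{Lardon}, which divides the profit of a cartel in proportion to the equilibrium outputs. Those results concern a single aggregate quantity. In routing there is a load on every link, and a division of cost has to be realized by flows.

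The effect of given coalitions on equilibrium costs is studied in~\cite{HTW,CCS,Wan,Huang}. In particular, Huang~\cite{Huang} constructs the equilibria of affine games on a class of networks that includes the series-parallel ones, and shows that collusion does not raise the social cost there. Our Lemma~\ref{lem:nep} describes these equilibria in the coordinates that we need. Harks and Timmermans~\cite{HT} map multimarket Cournot games to splittable congestion games. Our representation goes in the opposite direction, and its markets can be solved independently. Characterizing a property of routing games by the topology follows Milchtaich~\cite{Milch}.

\subsection{Our Contribution}
All results concern users with a common source, destination and latency functions in an acyclic network.
\begin{itemize}
\item For affine latencies on series-parallel networks, we construct one optimal routing at which every coalition pays at most its walkout cost (Theorem~\ref{thm:affine}).
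\item We prove the same for convex latencies on two parallel links (Theorem~\ref{thm:two}), and for users with equal demands on any number of parallel links (Proposition~\ref{prop:equal}).
\item On three parallel links there may be no stable agreement among three users. With more users, the walkout costs of the groups in a partition may add up to an arbitrarily small fraction of the optimal cost. Both failures also occur, on more links, within the homogeneous model of~\cite{BO} (Theorem~\ref{thm:three}).
\item We characterize the networks that guarantee a stable agreement, for affine and for convex latencies (Theorem~\ref{thm:top}).
\end{itemize}

Section~\ref{sec:model} gives the model. Sections~\ref{sec:affine} and~\ref{sec:convex} treat affine and convex latencies, Section~\ref{sec:top} completes the characterizations, and Section~\ref{sec:conc} concludes.

\section{Model and Game Theoretic Formulations}\label{sec:model}

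\subsection{Model}
A \emph{network} is an acyclic directed multigraph with $L$ links, a source and a destination, in which every link lies on a source-destination path. It is \emph{series-parallel} if it is built from single links by series and parallel compositions.

User $i\in\cN=\{1,\dots,N\}$ chooses a nonnegative flow $f^i$ of value $r^i>0$. We write $r^S=\sum_{i\in S}r^i$, $R=r^{\cN}$ and $f=\sum_i f^i$. The cost of user $i$ is
\[
J^i=\sum_l f^i_l\,T_l(f_l),
\]
and $J^*_{sys}$ is the minimum of $\sum_iJ^i$.

Every latency $T_l:[0,\infty)\to[0,\infty)$ is strictly increasing, convex and continuously differentiable. We call such latencies \emph{convex}. They are \emph{affine} if $T_l(x)=a_lx+b_l$ with $a_l>0$ and $b_l\ge0$.

In Section~\ref{sec:convex}, which deals with parallel links, we also allow capacities $c_l$ with $\sum_lc_l>R$. Then $T_l$ has the above properties on $[0,c_l)$, tends to infinity at $c_l$, and is infinite from there on. The \emph{homogeneous} model of~\cite{BO} is the case $T_l(x)=T(c_l-x)$ with a common function $T$.

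\subsection{Game Theoretic Formulation}
A profile is a Nash Equilibrium Point (NEP) if and only if each user $i$ uses only shortest paths for the marginal costs $T_l(f_l)+f^i_lT_l'(f_l)$. On parallel links, if $\lambda^i$ is the least marginal cost of user $i$, every used link satisfies
\begin{equation}\label{eq:kkt}
f^i_l=\big(\lambda^i-T_l(f_l)\big)^+/\,T_l'(f_l).
\end{equation}
An NEP exists~\cite{Rosen,ORS}. On parallel links it is unique and has finite costs~\cite{ORS}. It is also unique for affine latencies, where the NEPs are the minimizers of the strictly convex potential
\[
\sum_l\Big[\tfrac{a_l}{2}\Big(f_l^2+\sum_i(f^i_l)^2\Big)+b_lf_l\Big]
\]
(see~\cite{CCS}). We denote the costs at a unique NEP by $\hat J^i$.

As in~\cite{BO}, an \emph{agreement} is a finite lottery over profiles, identified with its vector $g$ of expected costs. It is \emph{individually rational} if $g^i\le\hat J^i$ for all $i$. The Nash Bargaining Scheme (NBS) is the individually rational agreement that maximizes $\prod_i(\hat J^i-g^i)$.

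For a nonempty $S\subseteq\cN$, the \emph{walkout game} $\Gamma_S$ replaces the members of $S$ by one user of demand $r^S$. When its NEP is unique, $v(S)$ is the cost of this user. Thus $v(\{i\})=\hat J^i$ and $v(\cN)=J^*_{sys}$.

\begin{definition}
A coalition $S$ \emph{blocks} $g$ if, at every NEP of $\Gamma_S$, its flow can be divided into flows of values $r^i$, $i\in S$, so that every member $i$ pays strictly less than $g^i$. An agreement is \emph{stable} if no coalition blocks it. It is \emph{strongly stable} if all walkout games have unique NEPs and
\[
\sum_{i\in S}g^i\le v(S)\qquad\text{for all nonempty }S\subseteq\cN.
\]
\end{definition}

A strongly stable agreement is stable, individually rational and system optimal. It resists even coalitions that use side payments. Our positive results give strongly stable agreements that consist of a single profile.

\begin{example}\label{ex:nbs}
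Take two parallel links with latencies $2x$ and $2x+38$, and demands $(6,6,1)$. With $q^i=f^i_1-f^i_2$ and $Q=\sum_iq^i$,
\[
J^i=32r^i-q^i(19-Q).
\]
At the NEP, $q=(6,6,1)$. If users 1 and 2 walk out, they jointly choose $q=9$, user 3 stays at $q^3=1$, and each of the two gains $4.5$ over the NEP.

The total gain of any agreement is at most $9.5^2-78=12.25$. By symmetry, the NBS gives users 1 and 2 the same gain $u$. If $u\ge4.5$, the product of the gains is at most $u^2(12.25-2u)<66$. However, $q=(4.25,4.25,1)$ gives the product $4.375^2\cdot3.5>66$. Hence $u<4.5$, and $\{1,2\}$ blocks the NBS.
\end{example}

\section{Affine Latencies}\label{sec:affine}
Throughout this section the network is series-parallel and the latencies are affine. Let $A=\mathrm{diag}(a_l)$, so that the vector of latencies is $Af+b$. We first find coordinates in which the game separates into Cournot markets. We then divide each market, and check that the divisions fit together into flows.

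\subsection{Decomposition into Markets}
A \emph{Wardrop flow} uses only shortest paths for its own latencies. The following property is known (cf.~\cite{Milch,Huang}); we include the argument.

\begin{lemma}\label{lem:wardrop}
There are Wardrop flows $w(x)$ of value $x\ge0$ such that $w$ is continuous, nondecreasing on every link, and piecewise affine with at most $L$ pieces.
\end{lemma}
\begin{IEEEproof}
We use induction on the network. We also show that the shortest path latency $\beta(x)$ is continuous, strictly increasing, and affine on each piece. A single link is immediate. In a series composition, concatenate the flows and add the functions $\beta$. In a parallel composition, at level $\beta$ give component $j\in\{1,2\}$ the demand $\beta_j^{-1}(\max\{\beta,\beta_j(0)\})$. Both demands are nondecreasing in the level, and their sum is strictly increasing above $\min_j\beta_j(0)$. In either case, the number of pieces is at most the sum of the two numbers of pieces.
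\end{IEEEproof}

Let $0=x_0<x_1<\dots<x_K<x_{K+1}=\infty$ delimit the maximal pieces, and let $e_k$ be the derivative of $w$ on $(x_k,x_{k+1})$. By monotonicity, $e_k$ is a nonnegative flow of value one. Put $\ell(z)=Aw(z)+b$. Every unit flow $e$ satisfies $\ip{e}{\ell(z)}\ge\beta(z)$, with equality if it uses only links that $w(z)$ uses, since these links are tight for the shortest path distances. For $z>x_k$, the flow $w(z)$ uses all links of $e_k$. By continuity,
\begin{equation}\label{eq:tight}
\ip{e_k}{\ell(z)}=\beta(z)\qquad\text{for all }z\ge x_k .
\end{equation}

For $m=1,\dots,K$, define
\[
\phi_m=e_{m-1}-e_m,\qquad \omega_m=\ip{\phi_m}{A\phi_m}>0.
\]
Given $0=q_0\le q_1\le\dots\le q_K\le q_{K+1}=r$, the vector
\begin{equation}\label{eq:layer}
F(r,q)=re_K+\sum_{m=1}^Kq_m\phi_m=\sum_{k=0}^K(q_{k+1}-q_k)e_k
\end{equation}
is a nonnegative flow of value $r$. We call it \emph{layered}, with \emph{outputs} $q_1,\dots,q_K$. For instance, $w(z)$ is layered with outputs $\min\{x_m,z\}$.

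\begin{lemma}\label{lem:cournot}
If $f^i=F(r^i,q^i)$ for all $i$, and $Q_m=\sum_iq^i_m$, then
\begin{equation}\label{eq:cournot}
J^i=\kappa r^i-\sum_{m=1}^K\omega_m\,q^i_m\,(x_m-Q_m),
\end{equation}
where $\kappa=\ip{e_K}{RAe_K+b}$.
\end{lemma}
\begin{IEEEproof}
Let $\gamma_m$ be the slope of $\beta$ on $(x_m,x_{m+1})$. Differentiating \eqref{eq:tight} there gives $\ip{e_k}{Ae_m}=\gamma_m$ for $k\le m$. By symmetry, $\ip{e_k}{Ae_m}=\gamma_{\max\{k,m\}}$ for all $k,m$. Hence $\ip{\phi_m}{Ae_k}$ equals $\gamma_{m-1}-\gamma_m$ for $k<m$ and zero for $k\ge m$. It follows that $\omega_m=\gamma_{m-1}-\gamma_m$, and that $\phi_1,\dots,\phi_K,e_K$ are pairwise orthogonal with respect to $A$.

By \eqref{eq:tight}, $\ip{\phi_m}{\ell(x_m)}=0$. The $m$-th output of $w(x_m)$ is $x_m$, so $\ip{\phi_m}{b}=-\omega_mx_m$. Expanding $J^i=\ip{f^i}{Af+b}$ gives \eqref{eq:cournot}.
\end{IEEEproof}

In \eqref{eq:cournot}, user $i$ earns the profit $q^i_m(x_m-Q_m)$ in a Cournot market with price $x_m-Q_m$, in which its capacity is $r^i$. The markets depend only on the network and its latencies, so they are the same in all walkout games.

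Users may also deviate to flows that are not layered. The next lemma shows that the market equilibria nevertheless form the NEP. Define
\[
Y(p)=\sum_j\min\{r^j,p\},\quad X(p)=p+Y(p),\quad p_m=X^{-1}(x_m).
\]

\begin{lemma}\label{lem:nep}
For any set of users, the NEP is layered with outputs $q^i_m=\min\{r^i,p_m\}$. The price in market $m$ is $p_m$.
\end{lemma}
\begin{IEEEproof}
These outputs are nondecreasing in $m$ and at most $r^i$, so they define flows. Their sum is $Y(p_m)=x_m-p_m$.

Fix a user $i$. The function $X$ is increasing, concave and piecewise linear, with final slope one. Therefore $(X^{-1}(x)-r^i)^+$ is convex and piecewise linear, vanishes on $[0,X(r^i)]$, and has final slope one. It can thus be written as a finite sum $\sum_\nu\pi_\nu(x-z_\nu)^+$ with $\pi_\nu>0$, $\sum_\nu\pi_\nu=1$ and $z_\nu\ge X(r^i)$. Equivalently, for all $p\ge0$,
\[
Y(p)+\min\{r^i,p\}=\sum_\nu\pi_\nu\min\{X(p),z_\nu\}.
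\]
Taking $p=p_m$ and $p\to\infty$ shows that $f+f^i$ and $\sum_\nu\pi_\nu w(z_\nu)$ have the same outputs and the same value. So they are equal, and the marginal costs of user $i$ are
\[
A(f+f^i)+b=\sum_\nu\pi_\nu\,\ell(z_\nu).
\]
In \eqref{eq:layer}, $e_k$ has a positive coefficient in $f^i$ only if $q^i_k<r^i$, and then $x_k<X(r^i)\le z_\nu$ for all $\nu$. By \eqref{eq:tight}, $f^i$ has minimum cost for each $\ell(z_\nu)$ among all flows of value $r^i$. Hence it uses only shortest paths for its marginal costs.
\end{IEEEproof}

\subsection{A Stable Agreement}
Applied to a single user of demand $R$, Lemma~\ref{lem:nep} shows that the system optimum has outputs $Q^*_m=\min\{x_m/2,R\}$. This output attains
\[
\Pi^*_m=\max_{0\le Q\le R}Q(x_m-Q).
\]
Following the pro rata rule of~\cite{Lardon}, we let each user keep its equilibrium share of each market:
\begin{equation}\label{eq:prorata}
y^i_m=\sigma^i_mQ^*_m,\qquad \sigma^i_m=\frac{\min\{r^i,p_m\}}{Y(p_m)} .
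\end{equation}

\begin{theorem}\label{thm:affine}
On a series-parallel network with affine latencies, the flows $F(r^i,y^i)$ form a feasible profile, which is system optimal and strongly stable. If the NEP is not optimal, every user pays strictly less than at the NEP.
\end{theorem}
\begin{IEEEproof}
For feasibility, regard \eqref{eq:prorata} as a function of $p=p_m>0$, with $x_m=X(p)$. Note that $X(R)=2R$. For $p\le R$,
\[
y^i=\tfrac12\min\{r^i,p\}\Big(1+\frac{p}{Y(p)}\Big).
\]
This is nondecreasing, since $Y$ is concave and $Y(0)=0$. For $p\ge R$ we have $y^i=r^i$. So $0\le y^i_1\le\dots\le y^i_K\le r^i$, as required. The outputs add up to $Q^*_m$, so the profile is optimal.

By \eqref{eq:cournot}, a coalition $S$ pays $\kappa r^S-\sum_m\omega_m\sigma^S_m\Pi^*_m$, where $\sigma^S_m=\sum_{i\in S}\sigma^i_m$. Now let $S$ walk out. Since
\[
\min\{r^S,p\}\le\sum_{i\in S}\min\{r^i,p\},
\]
the function $X$ does not increase. By Lemma~\ref{lem:nep}, the price of each market is then at least $p_m$. Hence the total output is no larger than at the original NEP, and the output of each outsider is no smaller. The share of $S$ in market $m$ is therefore at most $\sigma^S_m$. The total profit of that market lies in $[0,\Pi^*_m]$, so
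\[
v(S)\ge\kappa r^S-\sum_m\omega_m\sigma^S_m\Pi^*_m .
\]
This is strong stability.

Finally, user $i$ gains $\sum_m\omega_m\sigma^i_m(\Pi^*_m-p_mY(p_m))$ over the NEP. All terms are nonnegative and all shares are positive. So if one user gains, then all users do.
\end{IEEEproof}

Since $K<L$, Lemma~\ref{lem:wardrop} and \eqref{eq:prorata} give this profile with polynomially many arithmetic operations, although it satisfies $2^N-1$ constraints.

\section{Coping with Nonlinear Latencies}\label{sec:convex}
We turn to parallel links with convex latencies, possibly with capacities.

\subsection{Two Links}
On two links, every walkout moves the load toward the optimum. We divide the saving made along the way in proportion to each user's marginal benefit from the move. The outsiders of any walkout then receive little enough that the coalition is satisfied.

\begin{theorem}\label{thm:two}
On two parallel links with convex latencies, for any number of users and any demands, there is a strongly stable profile.
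\end{theorem}
\begin{IEEEproof}
For a load $Q$ on link 1 at which both latencies are finite, write
\begin{gather*}
t_1=T_1(Q),\quad t_2=T_2(R-Q),\quad p=t_2-t_1,\\
s_1=T_1'(Q),\quad s_2=T_2'(R-Q).
\end{gather*}
Note that $s_1+s_2>0$. A user of demand $r$ that sends $q$ on link 1 pays $rt_2-qp$. The difference between its two marginal costs is $qs_1-(r-q)s_2-p$, which is increasing in both $q$ and $Q$. Its equilibrium condition thus determines a flow $q(r,Q)\in[0,r]$ that is nonincreasing in $Q$. Where $p\ge0$,
\begin{equation}\label{eq:repl}
q(r,Q)=\min\Big\{r,\ \frac{p+rs_2}{s_1+s_2}\Big\},
\end{equation}
which is subadditive in $r$.

Let $\hat Q$, $Q_S$ and $Q^*$ be the loads at the NEP, at the NEP of $\Gamma_S$, and at the optimum. Label the links so that $p(\hat Q)\ge0$. Then $p\ge0$ for all $Q\le\hat Q$. Each of the three loads solves $Q=\sum q(r,Q)$, summed over the users of the respective game. Monotonicity and subadditivity give $Q_S\le\hat Q$, and then $Q^*\le Q_S$. If $Q^*=\hat Q$, all walkouts have the same loads. Every outsider then keeps its flow, $v(S)=\sum_{i\in S}\hat J^i$, and the NEP is strongly stable. So assume $Q^*<\hat Q$.

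On $[Q^*,\hat Q]$, define
\[
m^i(Q)=q(r^i,Q)(s_1+s_2)-r^is_2=\min\{r^is_1,p\}\ge0 .
\]
The system cost $C(Q)=Rt_2-Qp$ is strictly convex. Since $\sum_iq(r^i,Q)\ge\hat Q\ge Q$, for $Q>Q^*$ we have
\[
\sum_im^i\ge Q(s_1+s_2)-Rs_2=C'+p\ge C'>0 .
\]
Hence $\theta=C'/\sum_im^i$ lies in $(0,1]$. Set
\[
u^i=\int_{Q^*}^{\hat Q}\theta\,m^i\,dQ,\qquad g^i=\hat J^i-u^i .
\]
Then $\sum_ig^i=J^*_{sys}$.

We first realize $g$ by flows. We have
\begin{align*}
g^i&\le r^it_2(\hat Q)\le r^it_2(Q^*),\\
g^i&\ge r^it_1(\hat Q)-\int_{Q^*}^{\hat Q}r^is_1\,dQ=r^it_1(Q^*).
\end{align*}
So $y^i=(r^it_2(Q^*)-g^i)/p(Q^*)$ lies in $[0,r^i]$, and $\sum_iy^i=Q^*$. When each user $i$ sends $y^i$ on link 1, the costs are $g$.

Now fix $S$. For $j\notin S$, let $q^j=q(r^j,Q_S)$, and let $J^j_S$ be the cost of $j$ in $\Gamma_S$. As $q(r^j,Q)\le q^j$ for $Q\ge Q_S$,
\begin{align*}
\int_{Q_S}^{\hat Q}m^j\,dQ
&\le\int_{Q_S}^{\hat Q}\big(q^j(s_1+s_2)-r^js_2\big)\,dQ\\
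&=r^jt_2(\hat Q)-q^jp(\hat Q)-J^j_S\ \le\ \hat J^j-J^j_S .
\end{align*}
Split the integrals that define $u^j$ at $Q_S$. Below $Q_S$ use $\theta\sum_{j\notin S}m^j\le C'$, and above it use $\theta\le1$. This gives
\[
\sum_{j\notin S}u^j\le C(Q_S)-J^*_{sys}+\sum_{j\notin S}(\hat J^j-J^j_S).
\]
Therefore
\[
\sum_{i\in S}g^i=J^*_{sys}-\sum_{j\notin S}(\hat J^j-u^j)\le C(Q_S)-\sum_{j\notin S}J^j_S=v(S).
\]
\end{IEEEproof}

\subsection{Identical Users}
For equal demands, the NBS divides the optimum equally~\cite{BO}. This agreement is also safe from walkouts.

\begin{proposition}\label{prop:equal}
On any number of parallel links with convex latencies, if all demands are equal, the equal division of the optimal flow is strongly stable.
\end{proposition}
\begin{IEEEproof}
In $\Gamma_S$ the coalition has the largest demand. By \eqref{eq:kkt}, it also has the largest multiplier $\lambda^S$. Its share of a used link of latency $t$ is the reciprocal of $\sum_j(\lambda^j-t)^+/(\lambda^S-t)$, summed over the users of $\Gamma_S$. This share is nondecreasing in $t$. By Chebyshev's sum inequality, the coalition's average latency is at least that of all the traffic. Hence $v(S)\ge r^SJ^*_{sys}/R$.
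\end{IEEEproof}

\subsection{Three Links}
With three links and unequal demands the picture changes. We use links that are almost saturated, so that the loads and latencies barely move and there is almost nothing to gain by bargaining. The \emph{slopes} of the latencies still move, and by \eqref{eq:kkt} they decide who gets the fast links.

The construction starts from the following data: latencies $0<t_1<t_2<t_3$; loads $f_1,f_2,f_3>0$; multipliers $\lambda^i>t_1$ with $\max_i\lambda^i>t_3$; a coalition $S$ whose $n\ge1$ outsiders have equal multipliers; and numbers $\mu,\mu^S>t_3$. Put
\begin{gather*}
D_l=\sum_i(\lambda^i-t_l)^+,\qquad E_l=\mu^S+n\mu-(n+1)t_l,\\
\hat f^i_l=f_l\frac{(\lambda^i-t_l)^+}{D_l},\qquad r^i=\sum_l\hat f^i_l,\\
h_l=f_l\frac{\mu-t_l}{E_l},\qquad h^S_l=f_l\frac{\mu^S-t_l}{E_l}.
\end{gather*}
The data are \emph{admissible} if $\sum_lh_l$ equals the common demand $r$ of the outsiders, and $D_l-E_l$ takes both a positive and a negative value.

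\begin{lemma}\label{lem:tight}
For admissible data and all small $\eta>0$, there are latencies $T_l(x)=b_l+a_l/(c_l-x)$, with $a_l,b_l>0$, such that:
\begin{enumerate}
\item the NEP is $(\hat f^i)$, with latencies $t_l$;
\item as $\eta\to0$, the NEP of $\Gamma_S$ tends to the profile in which $S$ sends $h^S$ and each outsider sends $h$, and its latencies tend to $t_l$;
\item as $\eta\to0$, the loads and latencies at the optimum tend to $f_l$ and $t_l$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $s_l=D_l/f_l$ and $\bar u_l=\sqrt{D_l/E_l}$. By the sign condition, there are $k_l>0$ with $\sum_lk_l(1-\bar u_l)=0$. With $\eta_l=\eta k_l$, define
\[
T_l(x)=t_l-\eta_ls_l+\frac{\eta_l^2s_l}{f_l+\eta_l-x}.
\]
At the load $f_l+\eta_l(1-u_l)$, where $u_l>0$, the latency is $\tau_l=t_l+\eta_ls_l(1/u_l-1)$ and its slope is $s_l/u_l^2$. At $u_l=1$ the flows $\hat f^i$ satisfy \eqref{eq:kkt}, which proves the first claim.

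For $\Gamma_S$, consider five equations in $(u_1,u_2,u_3,\Lambda,\nu)$:
\begin{gather*}
\big(\Lambda-(n+1)\tau_l\big)u_l^2=s_l\big(f_l+\eta_l(1-u_l)\big),\quad l=1,2,3,\\
\sum_lk_l(1-u_l)=0,\qquad\sum_l(\nu-\tau_l)u_l^2/s_l=r .
\end{gather*}
At $\eta=0$ they are solved by $u=\bar u$, $\Lambda=\mu^S+n\mu$, $\nu=\mu$. The Jacobian there is nonsingular. Indeed, for a vector in its kernel, the first three equations give $du_l=-\bar u_l\,d\Lambda/(2E_l)$. The fourth then forces $d\Lambda=0$, and the fifth forces $d\nu=0$. By the implicit function theorem, the solution extends continuously to small $\eta$.

Give each outsider the multiplier $\nu$, give $S$ the multiplier $\Lambda-n\nu$, and define their flows by \eqref{eq:kkt}. These flows tend to $h$ and $h^S$, so they are positive for small $\eta$. The five equations say that they produce the assumed loads, that the total is $R$, and that each outsider sends $r$. They therefore form the NEP of $\Gamma_S$.

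Finally, in a profile of finite cost the loads are below $f_l+\eta_l$ and add up to $\sum_lf_l$. So they are within $O(\eta)$ of $f_l$, and the latencies are at least $t_l-O(\eta)$. Since $J^*_{sys}\le\sum_lt_lf_l$, the latencies at the optimum tend to $t_l$.
\end{IEEEproof}

The next lemma moves these instances into two other classes of latencies.

\begin{lemma}\label{lem:homog}
For small $\eta$, the instance of Lemma~\ref{lem:tight} can be replaced by either of the following, without changing $J^*_{sys}$, the costs $\hat J^i$, or the cost vectors that $S$ can obtain in its walkout:
\begin{enumerate}
\item three parallel links with everywhere finite latencies;
\item a homogeneous instance with parallel links of three types.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $I_l$ be the smallest interval that contains the loads of link $l$ at the NEP, at the NEP of $\Gamma_S$, and at the optimum. The conditions for these three solutions involve $T_l$ and $T'_l$ only on $I_l$. For the first claim, replace $T_l$ to the right of $I_l$ by its tangent.

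For the second, replace link $l$ by $m_l$ copies whose latency is $T_l(m_lx)$ for $x\in I_l/m_l$. Spreading each of the three solutions evenly over the copies preserves all latencies and marginal costs. It remains to fit the three arcs into one function.

For small $\eta$, the ranges $T_l(I_l)$ are disjoint and increase with $l$. Choose $m_1,m_2,m_3$ so that the slope ranges $m_lT_l'(I_l)$ are also disjoint and increasing. Suppose one arc ends with value $t$ and slope $s$, and the next starts with $t'>t$ and $s'>s$. A parabola over an interval of length $2(t'-t)/(s+s')$ joins them with matching values and slopes. Translate the arcs horizontally to make these joins. Add an exponential tail tending to zero on the left, and a hyperbola with a pole at some $z_\infty$ on the right, again matching values and slopes.

The result is a positive, strictly increasing, convex and continuously differentiable function $\Psi$ on $(-\infty,z_\infty)$. It satisfies $\Psi(x+z_l)=T_l(m_lx)$ on $I_l/m_l$, for some shifts $z_l$. Take $T(y)=\Psi(z_\infty-y)$, and give the copies of link $l$ the capacity $z_\infty-z_l$.
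\end{IEEEproof}

\begin{theorem}\label{thm:three}
On three parallel links with latencies of the form $b_l+a_l/(c_l-x)$, the following hold.
\begin{enumerate}
\item There is an instance with three users in which every vector $g$ with $\sum_ig^i\ge J^*_{sys}$ is blocked. So no agreement is stable, even if it includes side payments.
\item For every $\epsilon>0$, there is an instance and a partition $\mathcal P$ of its users with $\sum_{S\in\mathcal P}v(S)<\epsilon J^*_{sys}$. So in every agreement, some coalition pays in total more than $1/\epsilon$ times its walkout cost.
\end{enumerate}
Both claims also hold for three links with finite convex latencies, and for homogeneous instances with links of three types.
\end{theorem}
\begin{IEEEproof}
For the first claim, take $S=\{1,3\}$ and
\begin{gather*}
t=(1,6,8),\qquad f=(105,810,120),\\
\lambda=(9,8,7),\qquad\mu=9,\qquad\mu^S=13 .
\end{gather*}
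Then $D=(21,6,1)$ and $E=(20,10,6)$. The flows, and their costs at the latencies $t$, are as follows.
\[
\begin{array}{c|rrr|r|r}
 &l=1&l=2&l=3&\text{demand}&\text{cost}\\\hline
\hat f^1&40&405&120&565&3430\\
\hat f^2&35&270&0&305&1655\\
\hat f^3&30&135&0&165&840\\\hline
h&42&243&20&305&1660\\
h^S&63&567&100&730&4265
\end{array}
\]
The data are admissible. Suppose that no single user blocks $g$, so $g^i\le\hat J^i$ for all $i$. By Lemma~\ref{lem:tight}, $J^*_{sys}\to\sum_i\hat J^i$ as $\eta\to0$. Hence $g^i\ge\hat J^i-o(1)$ for all $i$, uniformly in $g$. In the walkout of $S$, give user 3 the flow $(30.5,134.5,0)$ and user 1 the rest. The costs of users 3 and 1 tend to $837.5$ and $3427.5$. So $S$ blocks $g$ once $\eta$ is small.

For the second claim, fix $n$ and a small $\tau>0$. Take $t=(\tau,2\tau,1)$, $f_1=\tau$, $f_2=1$, $\mu=2$ and $\mu^S=3$. The $n$ outsiders have multiplier $1$. The coalition consists of one user with multiplier $5/4$, and $\lceil(2n+3)/\tau\rceil$ users with multiplier $2\tau$. Then
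\[
D_1\ge2n+3>E_1,\qquad D_3=\tfrac14<n+2=E_3 .
\]
The condition $\sum_lh_l=r$ determines $f_3$, and as $\tau\to0$,
\[
f_3\to(n+2)\Big(\frac1{n+5/4}-\frac1{n+3/2}\Big)>0 .
\]
So the data are admissible for small $\tau$.

Let $\mathcal P$ consist of $S$ and the single outsiders. At the latencies $t$, links 1 and 2 carry a total cost of $O(\tau)$. The outsiders do not use link 3 at the NEP, and $h^S_3=2f_3/(n+2)$. Letting first $\eta\to0$ and then $\tau\to0$, we obtain
\[
\frac{v(S)+\sum_{j\notin S}\hat J^j}{J^*_{sys}}\to\frac{2}{n+2}.
\]
It remains to take $n$ large. The last assertion of the theorem follows from Lemma~\ref{lem:homog}.
\end{IEEEproof}

\section{The Role of Topology}\label{sec:top}
We now show that the topologies of Theorem~\ref{thm:affine}, and series compositions of those of Theorem~\ref{thm:two}, are the only ones that guarantee stability for the respective latencies. All latencies in this section are finite.

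\subsection{The Wheatstone Network}
The \emph{Wheatstone network} has source $o$, destination $d$, and links $ou$, $ud$, $ov$, $vd$, $uv$. In the following instance a small user vetoes any improvement for two large users, who then prefer to walk out.

\begin{lemma}\label{lem:wheat}
There is an affine instance with three users on the Wheatstone network in which $\{1,2\}$ blocks every individually rational agreement.
\end{lemma}
\begin{IEEEproof}
Give the five links, in the above order, the latencies $4x$, $x+160$, $2x+100$, $3x$ and $x$. Let the demands be $(50,50,\epsilon)$. If the paths $oud$, $ovd$, $ouvd$ carry $(x,y,z)$, their latencies are
\begin{gather*}
\ell_1=5x+4z+160,\qquad\ell_2=5y+3z+100,\\
\ell_3=4x+3y+8z.
\end{gather*}
The total cost $C=x\ell_1+y\ell_2+z\ell_3$ is convex.

First omit user 3. At the NEP, each of users 1 and 2 sends $(23,27,0)$, since its marginal path costs are then $(505,505,519)$. The path latencies are $(390,370,346)$, and each user pays $18960$. The optimum is $(47,53,0)$, with gradient $(630,630,694)$ and cost $37910$.

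Now restore user 3 and let $\epsilon\to0$. Limits of equilibria satisfy the equilibrium conditions without user 3, and these have unique solutions. Hence $\hat J^1,\hat J^2\to18960$ and $v(\{1,2\})\to37910$. The marginal path costs of user 3 tend to the path latencies, so $\hat J^3/\epsilon\to346$.

The following table gives the minimum of $C+20\ell_k$ over flows of value $100$. In each row, the gradient certifies the minimizer.
\[
\begin{array}{c|c|c|c}
k&\text{minimizer}&\text{gradient}&\text{minimum}\\\hline
1&(42,58,0)&(680,680,764)&45560\\
2&(52,48,0)&(680,680,764)&44960\\
3&(46,54,0)&(700,700,852)&44840
\end{array}
\]
The flow of user 3 only raises latencies, and its average latency is at least that of a shortest path. So every profile, and hence every agreement, satisfies
\[
g^1+g^2+20g^3/\epsilon\ge44840=2\cdot18960+20\cdot346 .
\]
Individual rationality now forces $g^1,g^2\ge18960-o(1)$. By walking out and halving their flow, users 1 and 2 each pay $18955+o(1)$. So they block when $\epsilon$ is small.
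\end{IEEEproof}

\subsection{Characterization}
Let $H$ be the Wheatstone network or three parallel links. We say that a network $G$ \emph{contains} $H$ if the following holds. There is a subnetwork $G'$ with the same terminals and exactly three paths, which correspond to those of $H$. Each link of $H$ has its own representative link in $G'$, and this representative lies on exactly the corresponding paths.

\begin{lemma}\label{lem:embed}
Suppose that $G$ contains $H$. Consider an instance on $H$ with unique equilibria, in which a coalition $S$ blocks every individually rational agreement. Then $G$ has an instance with the same users and no stable agreement. It is affine if the instance on $H$ is affine.
\end{lemma}
\begin{IEEEproof}
Give the representatives their latencies in $H$. Give the other links of $G'$ the latency $\delta x$, and the links outside $G'$ the latency $x+1/\delta$. Marginal costs within $G'$ stay bounded as $\delta\to0$. So, for small $\delta$, no NEP of the original game or of $\Gamma_S$ leaves $G'$. Every limit of such NEPs satisfies the equilibrium conditions on $H$. By uniqueness, they all converge to the respective NEPs on $H$.

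Suppose that $g_\delta$ is stable along a sequence $\delta\to0$. No single user blocks it, so $g^i_\delta\le\hat J^i+o(1)$, where $\hat J$ refers to $H$. In particular, the expected flow on paths that leave $G'$ is $O(\delta)$. Move this flow to a fixed path of $G'$, and read the result as an agreement $\tilde g_\delta$ on $H$. The latencies of $H$ are Lipschitz on $[0,R]$, so $\tilde g_\delta\le g_\delta+O(\delta)$ in every coordinate.

The agreements on $H$ form a compact set. Along a subsequence, $\tilde g_\delta$ thus tends to an individually rational agreement $\tilde g$. By assumption, $S$ can divide its walkout flow on $H$ so that each member $i$ pays strictly less than $\tilde g^i$. For small $\delta$, its path flows at every NEP of $\Gamma_S$ on $G$ are close to those on $H$, and have the same total. A small adjustment of the division therefore blocks $g_\delta$, which is a contradiction.
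\end{IEEEproof}

Call a network \emph{two-lane} if it is a series composition of blocks, each of which is a single link or two internally disjoint paths between the same two nodes.

\begin{theorem}\label{thm:top}
Let $G$ be an acyclic network with a common source and destination.
\begin{enumerate}
\item Every affine instance on $G$ has a stable agreement if and only if $G$ is series-parallel.
\item Every convex instance on $G$ has a stable agreement if and only if $G$ is two-lane.
\end{enumerate}
In the positive cases, a single system-optimal profile is strongly stable. In the negative cases, three users suffice.
\end{theorem}
\begin{IEEEproof}
Sufficiency in the first claim is Theorem~\ref{thm:affine}. For necessity we use a classical result: an acyclic network with one source and one sink that is not series-parallel has a subgraph that is a subdivision of the Wheatstone network~\cite{Duffin,VTL}. Add a path from the source to the start of this subdivision, and a path from its end to the destination. By acyclicity, these paths create no further intersections. So $G$ contains the Wheatstone network, and Lemmas~\ref{lem:wheat} and~\ref{lem:embed} apply.

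In a two-lane network, each path of a block acts as one link whose latency is the sum of its link latencies. Strategy sets are products over the blocks, and costs are sums. Thus every walkout game separates by blocks. Concatenating the profiles of Theorem~\ref{thm:two} gives a strongly stable profile.

It remains to treat a series-parallel $G$ that is not two-lane. One of its series blocks is then a parallel composition either of at least three components, or of two components that are not both paths. In the first case, choose a path in each of three components. In the second case, one component has two paths that differ only in a pair of internally disjoint segments; choose these, and a path of the other component. Extend the three paths identically through the other blocks. Their union has exactly three paths, each with a link of its own. So $G$ contains three parallel links. Apply Lemma~\ref{lem:embed} to the instance with finite latencies from the first claim of Theorem~\ref{thm:three}.
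\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
An agreement that every user accepts need not be one that every group accepts. We determined the acyclic single-commodity networks on which the second requirement can always be met, for affine and for convex latencies. On these networks stability costs nothing: it is achieved by an optimal routing, without payments or lotteries.

Two guidelines follow. Where latencies are affine and the network is series-parallel, a mediator concerned about walkouts should offer the division \eqref{eq:prorata} rather than the NBS. Where several links operate near saturation, stability should not be assumed, since a walkout can redistribute cost even when it hardly changes the loads.

One natural case remains open. Our queueing examples use link-dependent constants $a_l$ and $b_l$, and our homogeneous examples use a specially constructed function $T$. We do not know whether a stable agreement always exists for the pure $M/M/1$ delay $1/(c_l-x)$ on three or more parallel links with unequal demands.

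\end{document}
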